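\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\cadlag}{c\`adl\`ag}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\title{Cover's theorem without quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model-free framework of Chiu \cite{Ch}, the best convex combination of $m+1$ allocation strategies is tracked on paths of finite quadratic variation, with an error that grows with that variation. We show that the quadratic variation can be removed from both the hypothesis and the bound. We construct a long-only algorithm whose tracking error, in the limit of continuous trading, is finite on every \cadlag{} path. The error is controlled by the \emph{spread} $R$, the largest ratio so far between the wealths of two input strategies, whatever the horizon and the roughness of the path. No choice of prior gives Cover's portfolio this property.

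We also determine the optimal dependence on the spread. The minimax error in log wealth is $\frac m2\ln\big(R^{m/(m+1)}/\ln R\big)+O(1)$. When relative log jumps are at most $J$, it is $\frac m2\alpha_J\ln R+O(\ln\ln R)$, with an explicit exponent that rises from $\frac{m-1}{m+1}$ for continuous paths to $\frac m{m+1}$ as $J\to\infty$.
\end{abstract}

\noindent\textbf{Keywords:} Model-free; universal portfolio; generic domain; functionally generated portfolio; minimax regret.

\tableofcontents

\section{Introduction}

Cover's universal portfolio \cite{TC} tracks the best constant rebalanced portfolio of $m+1$ assets with an error in log wealth that is logarithmic in the number of periods. Over $n$ periods, the optimal worst-case error is $\frac m2\ln n+O(1)$ \cite{CO,OC}. In continuous time, the realised covariance takes over the role of $n$ \cite{FJ}.

Chiu \cite{Ch} recently developed path-dependent portfolio allocation on generic domains, where prices need not have a variation of any order, and gave two algorithms for combining strategies. The first tracks the best single input, with a bounded error, on every generic domain. The second tracks the best convex combination of the inputs. It requires finite quadratic variation, and its error grows with that variation. In this article we ask whether the quadratic variation has to enter the second problem at all.

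For Cover's algorithm it does. On a rough path, its error tends to infinity as the trading grid is refined (Example \ref{eg:cover}). We show that this is a feature of the algorithm and not of the problem. Let $R$ be the largest ratio observed so far between the wealths of two inputs. This number is finite on every path, and repeated oscillations do not increase it. We prove that the least error that can be guaranteed, over all horizons and all \cadlag{} paths of spread at most $R$, is
\begin{equation}\label{eq:main}
\frac m2\,\ln\frac{R^{m/(m+1)}}{\ln R}+O(1).
\end{equation}
Thus $R^{m/(m+1)}/\ln R$ replaces the horizon in the classical formula. If no log ratio of two inputs jumps by more than $J$, the least error is
\begin{equation}\label{eq:mainJ}
\frac m2\,\alpha_J\ln R+O(\ln\ln R),\qquad\text{where}\quad
\frac{\alpha_J}{1-e^{-\alpha_JJ}}=\frac1{1-e^{-J}}-\frac1{m+1}
\end{equation}
for $J>0$, and $\alpha_0=\frac{m-1}{m+1}$. A single algorithm, which knows neither $R$ nor $J$, attains \eqref{eq:mainJ} for every $J$ and attains \eqref{eq:main} up to $O(\ln\ln\ln R)$. On the domain of \cite{Ch} it is self-financing, and it earns at least a fixed fraction of the wealth of the universal portfolio. The upper bounds hold for arbitrary path-dependent inputs (Theorem \ref{thm:upper}). The lower bounds already hold for cash and $m$ single stocks (Theorems \ref{thm:sharp} and \ref{thm:jump}).

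The mechanism is as follows. After an amount $H$ of volatility has been harvested, learning the best combination costs a factor of about $H^{m/2}$. While the spread is at most $R$, however, each fixed combination can be \emph{tilted} so as to gain an extra factor $e^{cH/T}$, where $T=R^{m/(m+1)}$. Once $H$ exceeds $T$, the tilt pays for all further learning. Conversely, a market can remain informative for $T$ rounds without exceeding the spread $R$.

\subsection{Literature positioning}

\paragraph{Cover's universal portfolios}
Model-free versions in continuous time were studied in \cite{CSW,All,HS,Ch}. All of them assume that the path has a quadratic variation or a rough path lift. In discrete time, Hazan and Kale \cite{HK} replaced the horizon by the variation of the returns, so that their bound is stable under refinement of the grid when the quadratic variation is finite. Tsai, Lin and Li \cite{TLL} obtained small-loss and gradual-variation bounds. Agrawal and Ramdas \cite{AR} recently obtained iterated-logarithmic bounds on paths where the wealth of their mixture stays bounded. These bounds involve quantities that accumulate as prices oscillate. To our knowledge, no bound in terms of the spread alone was known. Table \ref{tab} gives a comparison.

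\paragraph{Functionally generated portfolios}
Our tilts are functionally generated in the sense of Fernholz \cite{F}. Identity \eqref{eq:master} is a form of the discrete decomposition of Pal and Wong \cite{PW}; see \cite{St} for benchmarks other than the market. The closest idea is due to Wong \cite[Cor.~1.2, Rem.~2.6]{W1}. He showed that no other $C^1$ portfolio map dominates the equal-weighted portfolio on all compact sets, and noted that it can be beaten on a suitable set known in advance. We need such an improvement for every constant portfolio, at the best rate that the spread allows. Mixtures of functionally generated portfolios appear in \cite{W2,CSW}, where the family being averaged is also the benchmark. Here the benchmark is deliberately smaller. The Dirichlet prior is from \cite{CO}, and our lower bounds use the classical device of counting distinguishable models \cite{Ri}.

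\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Article}&\textbf{Paths}&\textbf{Error}\\
\midrule
Ordentlich \& Cover \cite{OC}&$n$ periods&$\frac m2\ln n+O(1)$\\
Hazan \& Kale \cite{HK}&returns of variation $Q$, bounded below&$O(\ln Q)$\\
Chiu \cite{Ch}&finite quadratic variation, bounded jumps&$O(\ln\lambda_{\max}(t))$\\
\midrule
This article&all \cadlag{} paths&\eqref{eq:main}\\
&jump size at most $J$&\eqref{eq:mainJ}\\
\bottomrule
\end{tabular}
\caption{Tracking the best convex combination. Here $\lambda_{\max}(t)$ is the largest eigenvalue of the realised covariance of the inputs.}\label{tab}
\end{table}

\section{Notations}

We follow \cite{Ch}. The set $D$ consists of the \cadlag{} price paths $x$ of $d$ assets, positive and with positive left limits. Cash has price $1$. We fix partitions $\pi_n=(t_i)$ of $[0,\infty)$ with vanishing mesh on compacts, and let $x^n$ equal $x(t_{i+1})$ on $[t_i,t_{i+1})$. The stopped paths are $x_t$ and $x_{t-}$. A set $\Omega\subset D$ is \emph{generic} if it is stable under these approximations and under small vertical perturbations \cite[Def.~3.1]{Ch}; the whole of $D$ is an example. We put $\Lambda=\{(t,x_t):t\ge0,\ x\in\Omega\}$.

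Let $m\geq1$ and $N:=m+1$. Indices $k,l$ run over $0,\dots,m$, and
\[
\Delta_m:=\Big\{b\in\R_+^{N}:\sum_kb_k=1\Big\},\qquad u:=\one/N,\qquad S^b:=\prod_kS_k^{b_k}.
\]
Ratios and logarithms of vectors are taken componentwise. We write $\nu$ for the Dirichlet law on $\Delta_m$ with density proportional to $\prod_kb_k^{-1/2}$. Positive constants $c,C$ depend only on $m$, unless they carry the subscript $J$, and may change from line to line.

Put $\psi(z):=z-1-\ln z$ and $\omega(w):=\min(w^2,|w|)$. We use the elementary inequalities
\begin{equation}\label{eq:elem}
\omega(z-1)\le4\psi(z),\quad\omega(\ln z)\le3\psi(z)\quad(z>0),\qquad\psi(1+w)\le\omega(w)\quad(w\ge-\tfrac12).
\end{equation}

\section{Foundation}

\subsection{Self-financing allocations}

An \emph{allocation} is a regulated functional $\theta:\Lambda\to\R^d_+$ with $\sum_i\theta_i\le1$. Its wealth along the $n$-th grid is
\begin{equation}\label{eq:Wn}
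W^n_t(\theta):=\prod_{\pi_n\ni t_i\le t}\Big(1+\theta(t_i,x^n_{t_i-})\cdot\frac{x(t_{i+1})-x(t_i)}{x(t_i)}\Big).
\end{equation}
This formula evaluates $\theta$ only on step paths. We call a map $\theta\geq0$ with $\sum_i\theta_i\le1$ a \emph{rule} if it is defined at least on stopped step paths. We recall three facts.

\begin{itemize}
\item[(F1)] \cite[Def.~3.5]{Ch} If $F$ is a continuous functional, then $s\mapsto F(s):=F(s,x_s)$ is \cadlag{} with $F(s-)=F(s,x_{s-})$. Let $t_n\to s$ and $s_n':=\max\{t_i\in\pi_n:t_i<s\}$. The pair $\big(F(t_n,x^n_{t_n-}),F(t_n,x^n_{t_n})\big)$ tends to $(F(s-),F(s-))$, $(F(s-),F(s))$ or $(F(s),F(s))$, according as $t_n<s'_n$, $t_n=s_n'$ or $t_n>s'_n$.

\item[(F2)] \cite[Thms.~4.4, 4.11]{Ch} An allocation is self-financing, written $\theta\in\Theta$, if and only if $W(\theta):=\lim_nW^n(\theta)$ exists and is a positive continuous functional. In that case $W(\theta)(t,x^n_t)=W^n_t(\theta)$ and $\nabla_xW(\theta)=(\frac\theta xW(\theta))_-$.

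\item[(F3)] Let $\Omega_\delta$ be the set of paths of finite quadratic variation along $(\pi_n)$ with $-\delta_-<\Delta x(t)/x(t-)<\delta_+$, where $\delta_-\in(0,1)$ and $\delta_+>0$. On $\Omega_\delta$, the vertical gradient of a $C^{1,2}$ functional is integrable \cite[Prop.~5.15]{CC2}, and an allocation with $\theta/x$ integrable is self-financing \cite[Lem.~5.13]{Ch}. Convex combinations of finitely many elements of $\Theta$ belong to $\Theta$, and their log wealths along the grids converge uniformly in the weights \cite[Cor.~5.16, Lem.~5.18]{Ch}.
\end{itemize}

\subsection{Tracking error and spread}

Fix a generic $\Omega$ and \emph{inputs} $\theta^{(0)},\dots,\theta^{(m)}\in\Theta$, with wealths $S_k:=W(\theta^{(k)})$. In \cite{Ch} the input $\theta^{(0)}$ is cash; we do not require this. For $b\in\Delta_m$, put $\theta(b):=\sum_kb_k\theta^{(k)}$.

\begin{Def}[Tracking error, spread, jump size]
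For a rule $\theta$, $x\in\Omega$ and $t>0$, let
\begin{gather*}
\Err_t(\theta,x):=\limsup_{n\to\infty}\ \ln\frac{\max_{b}W^n_t(\theta(b))}{W^n_t(\theta)},\\
R_t(x):=\sup_{s\le t}\max_{k,l}\frac{S_k(s)}{S_l(s)},\qquad
J_t(x):=\sup_{s\le t}\max_{k,l}\Delta\ln\frac{S_k}{S_l}(s).
\end{gather*}
\end{Def}

By (F1), $R_t$ and $J_t$ are finite. On $\Omega_\delta$ and for $\theta\in\Theta$, (F3) shows that $\Err_t$ is the error $\ln(W^*_t/W_t(\theta))$ of \cite{Ch}, where $W_t^*=\max_bW_t(\theta(b))$.

Along a step path, the inputs generate a \emph{history}, that is, a finite sequence $S(0)=\one,S(1),S(2),\dots$ in $(0,\infty)^N$. Its returns are $r(j):=S(j)/S(j-1)$. By \eqref{eq:Wn}, holding $\sum_kp_k\theta^{(k)}$ with $p\in\Delta_m$ during step $j$ multiplies wealth by $p\cdot r(j)$. The spread of a history is $\max_{j,k,l}S_k(j)/S_l(j)$, and its jump size is $\max_{j,k,l}\ln(r_k(j)/r_l(j))$.

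\begin{Lem}[Reduction to histories]\label{lem:reduce}
If $R_t(x)<e^K$ and $J_t(x)<I$, then for all large $n$ the history generated by $x^n$ up to time $t$ has spread at most $e^K$ and jump size at most $I$.
\end{Lem}

\begin{proof}
Otherwise, along a subsequence, one of the bounds is violated at times $t_n\in\pi_n\cap[0,t]$. Along a further subsequence, $t_n\to s\le t$ and one of the three cases of (F1) holds throughout. Applying (F1) to each $S_k$ gives $R_t\ge e^K$ or $J_t\ge I$, a contradiction.
\end{proof}

\begin{Eg}[Cover's portfolio has no such bound]\label{eg:cover}
Take cash and one stock, let $\beta$ be the weight of the stock, and average the constant portfolios with any prior on $[0,1]$.

(i) Let $x$ be continuous with $Q_n:=\sum_{t_i\le t}\ln^2(x(t_{i+1})/x(t_i))\to\infty$. By Taylor's formula, the log wealth of $\beta$ is $(\frac12\beta(1-\beta)+o(1))Q_n$. By bounded convergence, $\Err_t=\infty$ unless the prior has an atom at $\frac12$.

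(ii) Let the price repeat the cycle $1\to s\to2\to1$, where $s\in[1,\sqrt2]$. The spread is $2$, and each cycle multiplies wealth by
\[
(1+\beta(s-1))\,(1+\beta(2/s-1))\,(1-\beta/2).
\]
The unique maximiser is continuous in $s$. It equals $\frac12$ at $s=1$ and exceeds $\frac12$ at $s=\sqrt2$. So for some $s$ it is not an atom of the prior, and then $\Err_t\to\infty$ as $t\to\infty$.
\end{Eg}

\section{Tilted allocations}

In this section we improve each fixed combination on histories of bounded spread. For a history and $b\in\Delta_m$, write $W(b):=\prod_jb\cdot r(j)$ and $W^*:=\max_bW(b)$, and put
\begin{gather*}
z(j):=\frac{r(j)}{b\cdot r(j)},\qquad Y_k:=\ln\frac{S_k}{S^b},\qquad
\gamma_j(b):=\ln(b\cdot r(j))-b\cdot\ln r(j)=\sum_kb_k\psi(z_k(j)),\\
\Gamma(b):=\sum_j\gamma_j(b),\qquad H(b):=\sum_j\min(\gamma_j(b),1).
\end{gather*}
Each $\gamma_j$ is nonnegative and concave in $b$, and at the final step $W(b)=S^be^{\Gamma(b)}$. Moreover
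\begin{equation}\label{eq:Y}
b\cdot z(j)=1,\qquad b\cdot Y=0,\qquad Y_k(j)-Y_k(j-1)=\ln z_k(j)+\gamma_j.
\end{equation}
If the spread is at most $e^K$, then
\begin{equation}\label{eq:range}
-K\le Y_k\le(1-b_k)K,\qquad\gamma_j\le2K.
\end{equation}

\subsection{The wealth of a tilt}

\begin{Def}[Tilt]
A \emph{tilt} is a point $b\in\Delta_m$ together with smooth functions $\phi_0,\dots,\phi_m:\R\to[0,1]$ such that $0\le\phi'_k\le1$ and $|\phi_k''|\le1$. Put $f:=\sum_kb_k\phi_k(Y_k)$ and $G(S):=S^b(2-f)$. The \emph{tilted allocation} is $\sum_kp_k(S)\theta^{(k)}$, where
\[
p_k:=\frac{\partial\ln G}{\partial\ln S_k}=b_k\Big(1-\frac{\phi_k'(Y_k)-\sum_lb_l\phi'_l(Y_l)}{2-f}\Big).
\]
Its wealth along a history is denoted by $V$.
\end{Def}

Since $2-f\ge1$, we have $p\in\Delta_m$, so tilts are long-only. The choice $\phi=0$ gives back $\theta(b)$.

\begin{Lem}[Wealth of a tilt]\label{lem:wealth}
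Put
\[
\tau_j:=f(j)-f(j-1)-\sum_kb_k\phi_k'(Y_k(j-1))\,(z_k(j)-1).
\]
\begin{itemize}
\item[(i)] If $\tau_j\ge\eta(1-e^{-\gamma_j})$ for all $j$, where $0\le\eta\le1$, then $V\ge\frac12W(b)\,e^{\eta H(b)/8}$.
\item[(ii)] On every history, $V\le2\max_kS_k\cdot(W(u)/S^u)^{5N}$, with $S$ taken at the final step.
\end{itemize}
\end{Lem}

\begin{proof}
Since $b\cdot z=1$, the return of the tilt relative to that of $b$ is
\[
p(S(j-1))\cdot z(j)=1-\frac{\sum_kb_k\phi_k'(Y_k(j-1))(z_k(j)-1)}{2-f(j-1)}=\frac{2-f(j)+\tau_j}{2-f(j-1)}.
\]
Multiplying over $j$ gives
\begin{equation}\label{eq:master}
V=W(b)\,\frac{2-f(\mathrm{final})}{2-f(0)}\prod_j\Big(1+\frac{\tau_j}{2-f(j)}\Big).
\end{equation}
Claim (i) follows from $1-e^{-\gamma}\ge\frac12\min(\gamma,1)$ and from $\ln(1+s/2)\ge s/4$ on $[0,1]$.

For (ii), use \eqref{eq:Y}, $0\le\phi_k'\le1$ and $z-1\ge\ln z$. With $Y_k$ taken at step $j-1$,
\[
\tau_j\le\gamma_j+\sum_kb_k\big[\phi_k(Y_k+\ln z_k)-\phi_k(Y_k)-\phi'_k(Y_k)\ln z_k\big]
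\le\gamma_j+\sum_kb_k\,\omega(\ln z_k)\le4\gamma_j.
\]
Hence $V\le2S^be^{5\Gamma(b)}$. As $u\ge b/N$, concavity and nonnegativity give $\Gamma(b)\le N\Gamma(u)$.
\end{proof}

\subsection{Two families of tilts}

Fix a smooth nondecreasing function $\chi$ with $\chi(y)=c_0e^y$ for $y\le0$, constant for $y\ge1$. Take $c_0>0$ so small that $\chi,\chi',|\chi''|\le\frac14$. For $K\in\N$ and $\lambda_k\in(0,2]$, the functions
\begin{equation}\label{eq:phi}
\phi_k(y):=\chi\big(\lambda_k\,(y-(1-b_k)K)\big)
\end{equation}
define a tilt. By \eqref{eq:range}, a history of spread at most $e^K$ sees only the exponential part of $\chi$. Let $V^{b,K}$ be the wealth of the tilt with all $\lambda_k=1$.

\begin{Lem}[Arbitrary jumps]\label{lem:tilt1}
On histories of spread at most $e^K$,
\[
V^{b,K}\ge\tfrac12W(b)\exp\big(c\,e^{-Km/N+K|b-u|^2}H(b)\big).
\]
\end{Lem}

\begin{proof}
Here $\phi_k'=\phi_k$, and $\phi_k(Y_k(j))=\phi_k(Y_k(j-1))\,z_k(j)e^{\gamma_j}$ by \eqref{eq:Y}. Therefore $\tau_j=f(j)(1-e^{-\gamma_j})$. By Jensen's inequality and $b\cdot Y=0$, we have $f\ge c_0\exp(-K\sum_kb_k(1-b_k))$. Finally $\sum_kb_k(1-b_k)=m/N-|b-u|^2$, and Lemma \ref{lem:wealth}(i) applies.
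\end{proof}

When jumps are bounded, smaller exponents $\lambda_k$ give a better rate. The function $g(s):=s/(1-e^{-s})=\frac s2+\frac s2\coth\frac s2$ is smooth and convex on $\R$. It has bounded second derivative, $g'(0)=\frac12$, and $\frac12<g'<1$ on $(0,\infty)$. For $J\ge0$ and $\alpha,\beta\in[0,1]$, define
\begin{equation}\label{eq:h}
h_J(\alpha):=\int_\alpha^1g'(sJ)\,ds,\qquad\alpha_J(\beta):=\min\{\alpha\in[0,1]:h_J(\alpha)\le\beta\},\qquad\alpha_J:=\alpha_J(1/N).
\end{equation}
Thus $h_0(\alpha)=\frac{1-\alpha}2$, and $h_J(\alpha)=\frac1{1-e^{-J}}-\frac\alpha{1-e^{-\alpha J}}$ for $J>0$, in agreement with \eqref{eq:mainJ}. The function $h_J$ is concave with slope in $[-1,-\frac12]$. It follows that $\alpha_J(\beta)$ is Lipschitz in $(J,\beta)$ and at most $1-\beta$. It is concave and decreasing in $\beta$ on $[0,h_J(0)]$, and it vanishes for $\beta\ge h_J(0)$, where $h_J(0)\ge\frac12$.

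For $I>0$, let $V^{b,K,I}$ be the wealth of the tilt \eqref{eq:phi} with
\[
\lambda_k:=\lambda_k^0+\frac1K,\qquad\lambda^0_k:=\frac{\alpha_I(b_k)}{1-b_k}\in[0,1]\qquad(\lambda_k^0:=0\text{ if }b_k=1).
\]

\begin{Lem}[Bounded jumps]\label{lem:tilt2}
On histories of spread at most $e^K$ and jump size at most $I$,
\[
V^{b,K,I}\ge\tfrac12W(b)\exp\big(c\,e^{-5I}K^{-3}e^{-\alpha_IK}H(b)\big).
\]
\end{Lem}

\begin{proof}
If $b$ is a vertex, all $\tau_j$ and $\gamma_j$ vanish and the claim follows from \eqref{eq:master}. So assume that every $b_k<1$. Fix a step $j$, and put $y_k:=\ln r_k-b\cdot\ln r\in[-I,I]$ and $e_\lambda(y):=\int_0^ye^{\lambda s}ds$. By \eqref{eq:Y},
\begin{equation}\label{eq:tau}
\tau_j=\sum_kb_k\lambda_k\,\phi_k(Y_k(j-1))\,\big[e_{\lambda_k}(y_k)-(z_k-1)\big].
\end{equation}

\emph{Step 1: $e_{\lambda^0_k}(y_k)\ge z_k-1$.} Write $\beta=b_k$ and $\alpha=\alpha_I(\beta)$. Let $\bar r$ be the geometric mean of the $r_l$, $l\ne k$, with weights $b_l/(1-\beta)$, and let $w:=\ln(r_k/\bar r)\in[-I,I]$. Then $y_k=(1-\beta)w$, and $b\cdot r\ge\beta r_k+(1-\beta)\bar r$. Hence
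\[
e_{\lambda^0_k}(y_k)=(1-\beta)\,e_\alpha(w),\qquad z_k-1\le(1-\beta)\,\frac{e^w-1}{1+\beta(e^w-1)}.
\]
The case $w=0$ is clear. Otherwise both right-hand sides have the sign of $w$, so we may compare reciprocals. By convexity of $g$,
\[
\frac1{e_\alpha(w)}-\frac1{e^w-1}=\frac{g(-\alpha w)-g(-w)}w=\int_\alpha^1g'(-sw)\,ds\le h_I(\alpha)\le\beta,
\]
which is the required inequality.

\emph{Step 2: a strict gain.} For $\lambda\in[0,2]$ and $|y|\le I$, the derivative $\partial_\lambda e_\lambda(y)=\int_0^yse^{\lambda s}ds$ lies between $e^{-2I}y^2/2$ and $e^{2I}y^2/2$. Hence, at the point $y_k$,
\[
e_{\lambda_k}-e_{\lambda_k^0}\ge\frac{e^{-4I}}K\,(e_1-e_{\lambda_k^0}).
\]
Together with Step 1 and $z_k=e^{y_k-\gamma_j}$, this shows that the bracket in \eqref{eq:tau} is at least
\[
\frac{e^{-4I}}K\big[e_1(y_k)-(z_k-1)\big]=\frac{e^{-4I}}K\,e^{y_k}(1-e^{-\gamma_j}).
\]
As $\lambda_k\ge1/K$, we obtain $\tau_j\ge e^{-5I}K^{-2}f(j-1)(1-e^{-\gamma_j})$.

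\emph{Step 3: a lower bound for $f$.} Put $\ell:=\sum_kb_k/\lambda_k\ge\frac12$. The weights $b_k/(\lambda_k\ell)$ sum to one and are at most $2Kb_k$. Jensen's inequality with these weights, and $b\cdot Y=0$, give
\[
f\ge\frac{c_0}{2K}\,e^{-\kappa K},\qquad\kappa:=\frac1\ell\sum_kb_k(1-b_k).
\]
We claim that $\kappa\le\alpha_I+2/K$. If some $b_k\ge h_I(0)$, then $\lambda_k=1/K$ and $\ell\ge K/2$, so $\kappa\le2/K$. Otherwise, let $v$ be the probability vector proportional to $(b_k(1-b_k))_k$. Then $\kappa$ is the $v$-weighted harmonic mean of the numbers $\lambda_k(1-b_k)$. By concavity,
\[
\kappa\le\sum_kv_k\,\alpha_I(b_k)+\frac1K\le\alpha_I(v\cdot b)+\frac1K.
\]
Since $b_k(1-b_k)-b_l(1-b_l)=(b_k-b_l)(1-b_k-b_l)$, the vectors $v$ and $b$ are similarly ordered. Chebyshev's sum inequality gives $v\cdot b\ge1/N$, which proves the claim. Lemma \ref{lem:wealth}(i) completes the proof.
\end{proof}

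\section{Allocation algorithms}

We now average tilts as Cover averages constant portfolios. Let $\rho$ be a probability measure on the tilts of the two families above and the tilts with $\phi=0$. Denote by $\theta^\iota$ and $V^\iota$ the allocation and the wealth of a tilt $\iota$. On step paths, define the rule
\[
\theta^\rho:=\frac{\int\theta^\iota V^\iota\,\rho(d\iota)}{\int V^\iota\,\rho(d\iota)}.
\]
The one-step returns telescope, so its wealth along any history is $\int V^\iota\rho(d\iota)$.

\begin{Prop}[Mixtures are self-financing]\label{prop:sf}
If $\Omega=\Omega_\delta$, then $\theta^\rho$ extends to an element of $\Theta$, with $W(\theta^\rho)=\int W(\theta^\iota)\,\rho(d\iota)$.
\end{Prop}

\begin{proof}
For each tilt, $\ln G(S)$ is a smooth function of the input wealths, hence a $C^{1,2}$ functional. By (F2) and the chain rule, $(\nabla_x\ln G(S))_-=(\theta^\iota/x)_-$. So $\theta^\iota\in\Theta$ by (F3).

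Lemma \ref{lem:wealth}(ii) bounds $W(\theta^\iota)$ by a continuous functional that does not depend on $\iota$. The bound holds on step paths and, by passage to the limit, on $\Lambda$. By dominated convergence, the functionals $\int W(\theta^\iota)\,d\rho$ and $\int p^\iota_k(S)W(\theta^\iota)\,d\rho$ are continuous, and the first is positive. Thus the formula for $\theta^\rho$ defines an allocation on $\Lambda$, and $W^n(\theta^\rho)\to\int W(\theta^\iota)\,d\rho$. We conclude by (F2).
\end{proof}

\subsection{The cost of learning}

The next lemma finds a large set of nearly optimal combinations. It allows the maximiser to lie on the boundary of the simplex.

\begin{Lem}[Near-optimal combinations]\label{lem:box}
Consider a history of spread at most $e^K$, $K\ge1$. Let $a$ maximise $W(b)$, and put
\[
q:=K|a-u|^2,\qquad L:=K+(1+q)H(a).
\]
There is a set $U\subset\Delta_m$ with $\nu(U)\ge cL^{-m/2}$ such that, for all $b\in U$,
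\[
W(b)\ge cW^*,\qquad H(b)\ge\tfrac12H(a),\qquad K|b-a|^2\le1.
\]
\end{Lem}

\begin{proof}
We compute $z$, $Y$ and $\gamma_j$ at $a$. Put $\sigma_k:=\sum_j(z_k(j)-1)$. The optimality conditions say that $\sigma_k\le0$, with equality if $a_k>0$. We first show that
\begin{equation}\label{eq:info}
|\sigma_k|+\sum_j\omega(z_k(j)-1)\le CL\qquad\text{for every }k.
\end{equation}
Suppose that $\min_la_l\ge1/(2N)$. Then $\sigma=0$, $z_k\le2N$ and $\psi(z_k)\le2N\gamma_j$. By \eqref{eq:elem}, $\omega(z_k-1)\le8N\min(\gamma_j,1)$, which gives \eqref{eq:info}. In the remaining case $q\ge K/(4N^2)$, and \eqref{eq:Y}, \eqref{eq:range} give
\[
|\sigma_k|+\sum_j\psi(z_k(j))=-\sum_j\ln z_k(j)=\Gamma(a)-Y_k(\mathrm{final})\le2KH(a)+K\le CL.
\]
Again \eqref{eq:info} follows from \eqref{eq:elem}.

Relabel so that $a_0\ge1/N$. Let $\epsilon:=c_1L^{-1/2}$, where $c_1>0$ is small and depends only on $m$, and put
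\[
U:=\Big\{b\in\Delta_m:\ 0\le b_k-a_k\le\epsilon\sqrt{a_k+\epsilon^2}\ \text{ for }1\le k\le m\Big\}.
\]
For small $c_1$, the whole box in $(b_1,\dots,b_m)$ is admissible, and every $b\in U$ satisfies $b\ge a/2$ and $K|b-a|^2\le1$. The first of these gives $\gamma_j(b)\ge\gamma_j(a)/2$ by concavity, so $H(b)\ge H(a)/2$. On $U$ we have $b_k\le2(a_k+\epsilon^2)$ for $k\ge1$, and therefore $\nu(U)\ge c\epsilon^m$.

Let $b\in U$ and $v:=b-a$. Then $|v_k|\le C\epsilon\sqrt{a_k+\epsilon^2}$ for all $k$, including $k=0$. Also $1+v\cdot(z-\one)=b\cdot z\ge\frac12$. By \eqref{eq:elem},
\[
\ln\frac{W(a)}{W(b)}=-v\cdot\sigma+\sum_j\psi\big(1+v\cdot(z(j)-\one)\big)
\le|v\cdot\sigma|+N^2\sum_{j,k}\omega\big(v_k(z_k(j)-1)\big).
\]
Only indices with $a_k=0$ contribute to $v\cdot\sigma$, and for them $|v_k|\le\epsilon^2$. Next,
\[
\omega(v_k(z_k-1))\le C\epsilon^2\,\omega(z_k-1).
\]
If $a_k\le\epsilon^2$, this holds because $|v_k|\le\min(1,C\epsilon^2)$. If $a_k>\epsilon^2$, it holds because $v_k^2\le C\epsilon^2a_k$ and $a_k|z_k-1|\le1$. By \eqref{eq:info}, we conclude that $\ln(W(a)/W(b))\le C\epsilon^2L\le C$.
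\end{proof}

\subsection{Best convex combination on a generic domain}

Let $\nu_K$ be the probability measure proportional to $e^{-K|b-u|^2/32}\nu(db)$. Its normalising constant is at most $CK^{-m/2}$. Let $\theta^K$ be the mixture with wealth $\int V^{b,K}\nu_K(db)$. With $w_i:=\frac1{i(i+1)}$, let $\widetilde\theta$ be the mixture with wealth
\begin{equation}\label{eq:alg}
\widetilde W:=\frac13\sum_{i\ge1}w_i\int W(b)\,d\nu_{2^i}
+\frac13\sum_{K\ge1}w_K\int V^{b,K}d\nu_K
+\frac13\sum_{K,i\ge1}w_Kw_i\int V^{b,K,i/K}d\nu.
\end{equation}

\begin{Thm}[Tracking in terms of the spread]\label{thm:upper}
Let $\Omega$ be any generic domain, and let the inputs be any elements of $\Theta$. Let $R\ge16$, $x\in\Omega$ and $t>0$ satisfy $R_t(x)\le R$.
\begin{itemize}
\item[(i)] With $K=\lfloor\ln R\rfloor+1$,
\[
\Err_t(\theta^K,x)\le\frac m2\ln\frac{R^{m/(m+1)}}{\ln R}+C.
\]
\item[(ii)] The rule $\widetilde\theta$, which does not depend on $R$, satisfies
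\[
\Err_t(\widetilde\theta,x)\le\frac m2\ln\frac{R^{m/(m+1)}}{\ln R}+\Big(2+\frac m2\Big)\ln\ln\ln R+C.
\]
\item[(iii)] If moreover $J_t(x)\le J$, then
\[
\Err_t(\widetilde\theta,x)\le\frac m2\,\alpha_J\ln R+(2m+4)\ln\ln R+C_J.
\]
\end{itemize}
\end{Thm}

\begin{proof}
Let $K=\lfloor\ln R\rfloor+1$. By Lemma \ref{lem:reduce}, it suffices to bound the error on histories of spread at most $e^K$. Take $a,q,L,U$ from Lemma \ref{lem:box}, and put
\[
T:=e^{Km/N},\qquad y:=e^{q/2}H(a)/T.
\]
On $U$ we have $q/2-1\le K|b-u|^2\le2q+2$. Lemma \ref{lem:tilt1} therefore gives
\begin{equation}\label{eq:gain}
V^{b,K}\ge c\,W^*e^{cy}\qquad(b\in U).
\end{equation}
Since $q\le Km/N$, we have $Te^{-q/2}\ge\sqrt T\ge K/4$. Hence $L\le C(1+q)e^{-q/2}T(1+y)$. For any $K'\in[K,2K]$, it follows that
\begin{equation}\label{eq:mass}
\nu_{K'}(U)\ge cK^{m/2}e^{-q/8}L^{-m/2}\ge c\Big(\frac K{T(1+y)}\Big)^{m/2},
\end{equation}
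because $e^{mq/4-q/8}(1+q)^{-m/2}$ is bounded below.

(i) Multiply \eqref{eq:gain} by \eqref{eq:mass} with $K'=K$. As $e^{cy}(1+y)^{-m/2}$ is bounded below, we get $\int V^{b,K}d\nu_K\ge c(K/T)^{m/2}W^*$.

(ii) Choose $i\ge1$ with $K\le2^i\le2K$. The first two sums in \eqref{eq:alg} give
\[
\frac{\widetilde W}{W^*}\ge c\Big(\frac KT\Big)^{m/2}\,\frac{(\ln2K)^{-2}+K^{-2}e^{cy}}{(1+y)^{m/2}}.
\]
Let $C_1$ be a large constant. For $y\le C_1\ln2K$, the first term of the numerator makes the last fraction at least $c(\ln2K)^{-2-m/2}$. For larger $y$, the second term makes it at least $c$.

(iii) Let $i=\lfloor JK\rfloor+1$ and $I=i/K$, so that $J<I\le J+1/K$. By Lemma \ref{lem:reduce}, we may assume that the jump size is at most $I$. We have $\alpha_IK\le\alpha_JK+C$, $w_Kw_i\ge c_JK^{-4}$ and $L\le2K(1+H(a))$. Put $\eta:=c_JK^{-3}e^{-\alpha_JK}\le1$. Lemmas \ref{lem:tilt2} and \ref{lem:box} give
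\[
\frac{\widetilde W}{W^*}\ge c_JK^{-4}\,\frac{e^{\eta H(a)}}{\big(K(1+H(a))\big)^{m/2}}\ge c_JK^{-4}\Big(\frac\eta K\Big)^{m/2}.\qedhere
\]
\end{proof}

\begin{Cor}[Bounds and asymptotics]\label{cor}
The error $\Err_t(\widetilde\theta,x)$ is finite for every $x\in\Omega$ and $t>0$. It is bounded uniformly in $t$ if the ratios of the input wealths stay bounded. On $\Omega_\delta$ we have $\widetilde\theta\in\Theta$ and $W(\widetilde\theta)\ge c\,\widehat W$, where $\widehat W$ is the wealth of the universal portfolio of \cite[Thm.~5.20]{Ch}.
\end{Cor}

\begin{proof}
The first two claims follow from Theorem \ref{thm:upper}(ii). For the last, use Proposition \ref{prop:sf}. The wealth $\widehat W$ is the uniform average of $W(b)$, and the density of $\nu_2$ in \eqref{eq:alg} is bounded below.
\end{proof}

\begin{Eg}[Combining Laissez-faire portfolios]
Take finitely many strategies with wealths $W_i$. Let the $k$-th input be their Laissez-faire aggregate \cite[Thm.~5.1]{Ch} with strictly positive initial weights $c^{(k)}$, so that $S_k=\sum_ic^{(k)}_iW_i$. Then $R_t\le\max_{i,k,l}c_i^{(k)}/c_i^{(l)}$ on every path. So the best convex combination of these aggregates is tracked with an error that is bounded uniformly over all times and paths. This covers any finite family of buy-and-hold indices with the same constituents.
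\end{Eg}

\begin{Rem}
When the input wealths drift apart quickly, the bound of \cite[Cor.~5.28]{Ch} is the better one. By Corollary \ref{cor}, $\widetilde\theta$ retains that bound as well.
\end{Rem}

\begin{Rem}
In Example \ref{eg:cover}(i), the benchmark wealth diverges as the grid is refined, as one expects on rough paths \cite{V}. Any rule with finite error must then diverge too. So Proposition \ref{prop:sf} cannot extend to such paths, and this is why the error is defined through ratios along the grids.
\end{Rem}

\section{Optimality}

In this section $\Omega=D$, $d=m$, and the inputs are cash and the $m$ single stocks. For $R\ge16$ and $J\in[0,\infty]$, define the minimax error
\[
\V(R,J):=\inf_\theta\ \sup\big\{\Err_t(\theta,x):\ t>0,\ x\in D,\ R_t(x)\le R,\ J_t(x)\le J\big\},
\]
where the infimum is over Borel rules. Constant paths show that $\V\ge0$, so the lower bounds need only be proved for large $R$.

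\begin{Lem}[Counting]\label{lem:count}
Let $S$ be a strictly positive $\R^N$-valued \cadlag{} martingale with $S(0)=\one$. Suppose that the path $x:=(S_k/S_0)_{k\ge1}$ satisfies $R_t\le R$ and $J_t\le J$ almost surely. Let $Z(b)$ be the stochastic exponential of $\sum_kb_k\int dS_k/S_{k-}$. If $B\subset\Delta_m$ is finite and $(A_b)_{b\in B}$ are disjoint events with $\EE[Z_t(b);A_b]\ge\frac12$, then $\V(R,J)\ge\ln(|B|/2)$.
\end{Lem}

\begin{proof}
Stop $S$ at $t$, and let $\theta$ be a Borel rule whose error is at most $e_0$ on all admissible paths. The variable $S_0(t)W^n_t(\theta)$ is a product of factors $p\cdot(S(t_{i+1})/S(t_i))$, with $p\in\Delta_m$ known at $t_i$. So it has mean $1$.

The variables $S_0(t)W_t^n(\theta(b))$ are Euler approximations of $Z_t(b)$ and converge to it in probability \cite[Ch.~V]{Pr}. Pass to a subsequence along which they converge almost surely for all $b\in B$. Along it,
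\[
\liminf_nS_0(t)W^n_t(\theta)\ge e^{-e_0}\max_{b\in B}Z_t(b).
\]
Fatou's lemma gives $e^{e_0}\ge\EE\max_{b\in B}Z_t(b)\ge|B|/2$.
\end{proof}

In both constructions below, $Z(b)$ is a martingale, and $\PP^b$ denotes the law with density process $Z(b)$. We shall find disjoint events with $\PP^b(A_b)\ge\frac34$, each requiring the construction to end in finite time. Intersecting them with the event that it ends by a large fixed time $t$ gives the hypothesis of Lemma \ref{lem:count}. Throughout, $K:=\ln R$, and distances are taken in the maximum norm.

\subsection{Arbitrary jumps}

\begin{Thm}[The minimax error]\label{thm:sharp}
For all $R\ge16$,
\[
\Big|\V(R,\infty)-\frac m2\ln\frac{R^{m/(m+1)}}{\ln R}\Big|\le C.
\]
\end{Thm}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(i). For the lower bound, let $A:=(R-1)\mathrm{Id}+\one\one'$ and $S:=A\xi/(R+m)$. Here $\xi$ is a positive martingale that starts at $\one$ and moves at integer times. Since $\sum_l\xi_l\le(A\xi)_k\le R\sum_l\xi_l$, the spread never exceeds $R$.

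\emph{Excursions.} A \emph{$k$-excursion} from the state $\xi$ moves only the $k$-th coordinate. With $s:=\xi_k/2$, this coordinate takes values $is$, starting from $i=2$. From $i$ it moves to $i+1$ with probability $1-1/i$. With probability $1/i$ it falls to $1$, and the excursion ends. These are martingale steps, and level $i$ is reached with probability $1/(i-1)$. A completed excursion halves $\xi_k$. Under $\PP^b$, each transition probability is multiplied by the corresponding $b\cdot r$.

Write $\xi(i)$ for the state at level $i$. The move from $i$ to $i+1$ has all $r_l\in[1,1+1/i]$, so its $\gamma$ is at most $i^{-2}$ by \eqref{eq:elem}. These bounds sum to less than $1$. Hence the $\PP^b$-probability of reaching level $i$ is at most
\[
\frac e{i-1}\cdot\frac{(A\xi(i))^b}{(A\xi)^b}.
\]
Now $(A\xi(i))^b/(i-1)\to sR^{b_k}$ and $A\xi\ge R\xi$. Therefore
\begin{equation}\label{eq:escape}
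\PP^b(\text{the excursion never ends})\le2R^{b_k-1}\xi_k/\xi^b.
\end{equation}
The first move is upward with $\PP^b$-probability
\begin{equation}\label{eq:first}
\frac12+\frac14\sum_lb_l\,\frac{A_{lk}\,\xi_k}{(A\xi)_l}.
\end{equation}
If $\max\xi/\min\xi\le\sqrt R$, the fraction in \eqref{eq:first} equals $1_{\{l=k\}}+O(R^{-1/2})$.

A \emph{round} consists of one $k$-excursion for each $k$, in order. It halves the whole vector $\xi$, so consecutive rounds have the same transition probabilities. Let $\zeta(b)\in[0,1]^N$ list the probabilities \eqref{eq:first} within a round. For large $R$, and as long as $\max\xi/\min\xi\le\sqrt R$,
\begin{equation}\label{eq:sep}
|\zeta(b)-\zeta(b')|_\infty\ge\tfrac18|b-b'|_\infty.
\end{equation}
The state at which an excursion ends is deterministic. We may thus generate the excursions independently, and count it as a failure if one of them does not end.

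\emph{The parameters.} Let $M:=\lfloor c_1R^{m/N}\rfloor$, with $c_1$ small. Choose a $3/K$-separated set $\mathcal A\subset\Delta_m$ within distance $K^{-1/2}$ of $u$, with $|\mathcal A|\ge cK^{m/2}$. For each $a\in\mathcal A$, choose a $C_1/\sqrt M$-separated set $B_a\subset\Delta_m$ within distance $1/K$ of $a$, with $|B_a|\ge c(\sqrt M/K)^m$. Here $C_1$ is a large constant. The union $B$ of the $B_a$ satisfies
\[
|B|\ge c\,(M/K)^{m/2}.
\]

\emph{The market.} It runs in three stages.
\begin{enumerate}
\item Play $\lceil K^3\rceil$ rounds. Find the point $b'\in B$ for which $\zeta(b')$ is closest to the observed frequencies of upward first moves. Let $\hat a$ be such that $b'\in B_{\hat a}$.
\item For each $k$, play $\lfloor(\hat a_k-\min_l\hat a_l)\log_2R\rfloor$ $k$-excursions. Afterwards $\xi_k$ is proportional to $R^{-\hat a_k}$, up to a factor $2$.
\item Play $M$ rounds. Let $\hat b\in B_{\hat a}$ be the point whose $\zeta$, computed for this stage, is closest to the frequencies observed in this stage.
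\end{enumerate}
At the start of every excursion, $\max\xi/\min\xi\le4e^{2\sqrt K}\le\sqrt R$. Let $A_b$ be the event that all excursions end and $\hat b=b$. These events are disjoint.

Let $b\in B_a$. By \eqref{eq:escape}, each of the $O(K^3)$ excursions in stages 1 and 2 fails with $\PP^b$-probability at most $R^{-1/4}$. Different sets $B_a$ are at least $1/K$ apart. So by \eqref{eq:sep}, $\hat a=a$ whenever the frequencies in stage 1 are at distance less than $1/(16K)$ from $\zeta(b)$. By Chebyshev's inequality, this has probability $1-O(1/K)$.

Suppose that $\hat a=a$. We have $|b_k-a_k|\le1/K$ and
\[
a\cdot b=\frac1N+(a-u)\cdot(b-u)\le\frac1N+\frac CK.
\]
By \eqref{eq:escape}, each excursion in stage 3 fails with probability at most
\[
CR^{\,b_k-a_k-1+a\cdot b}\le CR^{-m/N}.
\]
For small $c_1$, the total failure probability in stage 3 is at most $\frac1{10}$. By \eqref{eq:sep} and Chebyshev's inequality, $\hat b\ne b$ has probability at most $64N/C_1^2\le\frac1{10}$. Hence $\PP^b(A_b)\ge\frac34$ for large $R$, and Lemma \ref{lem:count} gives $\V(R,\infty)\ge\frac m2\ln(M/K)-C$.
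\end{proof}

\begin{Rem}
This lower bound uses only step paths, while the upper bound was proved for arbitrary histories. So \eqref{eq:main} is also the minimax regret in Cover's original discrete-time game, when the number of periods is unrestricted and the spread is at most $R$.
\end{Rem}

\subsection{Bounded jumps and continuous paths}

\begin{Thm}[The exponent for each jump size]\label{thm:jump}
For $0\le J<\infty$ and $R\ge16$,
\[
-m\ln\ln R-C_J\ \le\ \V(R,J)-\frac m2\,\alpha_J\ln R\ \le\ (2m+4)\ln\ln R+C_J.
\]
\end{Thm}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(iii). If $(m,J)=(1,0)$, then $\alpha_J=0$ and the lower bound is trivial. In all other cases, $1/N<h_J(0)$ and $\alpha_J>0$.

For $\beta\in[0,1]$, define a L\'evy process $X^\beta$ as follows. If $J=0$, it is a standard Brownian motion with drift $\beta-\frac12$. If $J>0$, it has drift $1$ and jumps of size $-J$ at rate $(1-e^{-J})^{-1}-\beta$. In both cases a direct computation gives the following.
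\begin{itemize}
\item The process $e^{X^0}$ is a martingale. Changing measure by the stochastic exponential of $\beta\int e^{-X_-^0}\,de^{X^0}$ turns $X^0$ into $X^\beta$.
\item For $\beta<h_J(0)$, the process $\exp(\alpha_J(\beta)X^\beta)$ is a martingale.
\item The mean $\mu(\beta):=\EE X_1^\beta$ is affine and strictly increasing in $\beta$, and it vanishes at $h_J(0)$.
\end{itemize}

Let $X_0,\dots,X_m$ be independent copies of $X^0$, and let $S_k:=e^{X_k}$, where the clocks of the $X_k$ run one at a time as follows. Put $M:=\lfloor c_JR^{\alpha_J}\rfloor$. In round $i=1,\dots,M$, for each $k$ in turn, run $X_k$ until it is at most $-i$. If it first reaches $K-i-J$, freeze the market for ever.

During round $i$ every $X_k$ is at least $-i-J$, and there are no upward jumps. So, for $K\ge J+2$, the spread is at most $R$ and the jump size is at most $J$. The process $S$ is a bounded martingale. By Girsanov's theorem, under $\PP^b$ the market follows the same scheme with $X_k$ distributed as $X^{b_k}$.

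Let $|b-u|_\infty\le1/K$, with $K$ large. Each run in round $i$ starts at or below $1-i$. By Doob's maximal inequality, it freezes the market with probability at most
\[
e^{-\alpha_J(b_k)(K-J-1)}\le C_JR^{-\alpha_J}.
\]
If the constant in $M$ is small, the total probability of freezing is at most $\frac18$.

Let $T_k$ be the first time, on its own clock, at which $X_k\le-M$. If the market does not freeze, $T_k$ is observed. We have $\mu(b_k)\le-c_J$ and $|X_k(T_k)+M|\le J$. Wald's identities give
\[
\EE^b\,T_k\le C_JM,\qquad\EE^b\big(X_k(T_k)-\mu(b_k)T_k\big)^2\le C_JM.
\]
So, with $\PP^b$-probability at least $\frac78$, we have $|M+\mu(b_k)T_k|\le C_J\sqrt M$ for all $k$. For large $M$ this implies $T_k\geq c_JM$, and hence
\begin{equation}\label{eq:est}
|\mu(b_k)+M/T_k|\le C_J/\sqrt M\qquad\text{for all }k.
\end{equation}
Let $A_b$ be the event that the market does not freeze and \eqref{eq:est} holds. Then $\PP^b(A_b)\ge\frac34$. As $\mu$ has nonzero slope, these events are disjoint when $b$ ranges over a grid $B$ of spacing $C'_J/\sqrt M$, with $C_J'$ large. Within distance $1/K$ of $u$ there is such a grid with $|B|\ge c_J(\sqrt M/K)^m$. Lemma \ref{lem:count} completes the proof.
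\end{proof}

\begin{Rem}[Continuous paths]
For $J=0$, the leading term is $\frac{m(m-1)}{2(m+1)}\ln R$. With one stock and cash it vanishes, and the error is $O(\ln\ln R)$ on every continuous path, however rough. With two or more stocks, or with jumps of any positive size, the ratio $W^*/W$ must grow like a power of the spread in the worst case.
\end{Rem}

\begin{Rem}
We have not determined the coefficient of $\ln\ln R$ for finite $J$, nor whether the term $\ln\ln\ln R$ in Theorem \ref{thm:upper}(ii) is necessary. The constants have not been optimised in $m$.
\end{Rem}

\end{document}
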